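# Parallel Sampling from Glauber Generative Models: Lower Bounds with Perfect Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Glauber Generative Model (GGM) of Varma, Nagaraj and Shanmugam noises a sequence of length $L$ in $K$ round-robin sweeps and learns a classifier for each step. With perfect classifiers and a fixed noise rate, it samples any target to constant accuracy in $O(L\log L)$ sequential calls. We determine how far any sampler can reduce this using the same classifiers.

For binary tokens, a fixed noise rate, a polynomial budget of at least $L^2$ calls, and $C\log L\le K\le cL/\log L$, the worst-case number of parallel rounds is $\Theta(L/\log L)$. The lower bound holds even when the classifiers return exact real numbers. By comparison, exact masked models need only $\tilde O(\sqrt L)$ rounds.

Both restrictions on $K$ are nearly sharp. If $K$ is a small multiple of $\log L$, no polynomial number of calls suffices in the worst case. If $K\ge L$, exact arithmetic gives $O(\sqrt{L\log L})$ expected rounds.

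## 1 Introduction

A main attraction of discrete diffusion is that it may generate many tokens in parallel. For masked models this holds in the worst case: given exact conditional marginals, every distribution on $\{\pm1\}^L$ can be sampled in $\tilde O(\sqrt L)$ expected rounds of parallel calls (Anari et al., 2025).

GGM (Varma et al., 2025) uses a different forward process. It visits the positions in a fixed cyclic order and replaces the visited token by noise with probability $p$. Its sampler undoes these steps one by one, and Theorem 1 of that paper bounds their number by $O(L\log L)$. Nothing forces us to use this sampler. The classifiers describe the target at many noise levels, and another sampler might combine them to finish much sooner.

We show that, for binary tokens, fixed $p$ and the schedule of that theorem, polynomially many calls can save a factor of order $\log^2L$ in the worst case, and no more.

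The difficulty is that noise weakens information without erasing it. Once every position has been visited, each classifier value depends on the entire target, and a sampler can cancel leading digits to read what lies beneath them. This is a real possibility: with $L$ sweeps, such cancellations give a nearly quadratic speed-up (Theorem 4). A lower bound must therefore control every linear combination of the answers.

### 1.1 Related Work

**Parallel sampling with exact oracles:** Anari, Gao and Rubinstein (2024) proved an $\tilde\Omega(L^{1/3})$ round lower bound for conditional marginals. They also observed that fixed-order autoregressive models admit essentially no speed-up. Such a model is GGM with $p=1$, where visited tokens are erased and the difficulty above does not arise. Hu et al. (2025) and Anari et al. (2025) obtain speed-ups by drafting and verifying trajectories. The second half of our proof of Theorem 4 follows their approach.

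**Lower bounds with approximate scores:** Xun and Price (2026) prove that Gaussian diffusion needs $\tilde\Omega(\sqrt d)$ total queries in dimension $d$. Chen and Wang (2026) extend this to uniform diffusion and prove $\tilde\Omega(d)$ total queries for masked diffusion. Kou and Wang (2026) bound rounds, obtaining $\tilde\Omega(d^{1/3})$ for near-isotropic Gaussian mixtures and $\Omega(d)$ for anisotropic boxes. These proofs use the permitted score error to suppress information, which is impossible with perfect classifiers. Like Kou and Wang, we expose blocks one at a time, following Karp, Upfal and Wigderson (1988).

**Sparse functions under noise:** Our Lemma 2 is related to the reverse Bonami–Beckner inequalities for sparse functions (Lovett and Zhang, 2015; De, Saks and Tang, 2016). Those concern a single noise rate, while we must allow up to about $L/\log L$ rates at once. Our proof borrows the idea of a measurement that excludes quantum states (Pusey, Barrett and Rudolph, 2012). Lemma 3 is the usual analysis of the Gaussian mechanism in differential privacy (Dwork and Roth, 2014).

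### 1.2 Our Contributions

Our main result is that, for fixed $p$ and $K\le cL/\log Q$, every sampler making $Q\ge L$ calls to perfect GGM classifiers needs $\Omega(L/\log Q)$ rounds on some target (Theorem 1). With fewer rounds, its total variation error is at least $1-1/Q$. This separates GGM from masked models by a nearly quadratic gap. For binary tokens, $Q\ge L^2$ and $K\ge C\log L$, a simple sampler matches the bound (Theorem 2).

We also treat both ends of the range of $K$. Every sampler with polynomially many calls needs $\Omega(\log L)$ sweeps in the worst case (Theorem 3). With $K\ge L$ sweeps and exact arithmetic, $O(\sqrt{L\log L})$ expected rounds suffice (Theorem 4).

## 2 Problem Setup

### 2.1 Notation

Tokens are $\pm1$; Remark 1 treats larger alphabets. Positions are $0,\dots,L-1$, with $L\ge2$. We write $z^{\oplus i}$ for $z$ with position $i$ flipped. For functions on a cube, $\langle f,g\rangle=\sum_xf(x)g(x)$ and $\|f\|^2=\langle f,f\rangle$. The indicator of a point $x$ is $\delta_x$. Logarithms are natural. All targets $P^*$ have full support, so every conditional probability is defined.

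### 2.2 Glauber Generative Model

Fix $p\in(0,1)$ and $T=KL$, where $K\ge1$ is an integer. Let $X_0\sim P^*$. At step $t$, position $i_t=t\bmod L$ is replaced by a uniform bit with probability $p$. Let $P_t$ be the law of $X_t$. If position $i$ has been visited $k$ times before step $t$, put $\rho_{t,i}=(1-p)^k$. Then
$$P_t(z)=2^{-L}\langle k_{t,z},P^*\rangle,\qquad k_{t,z}(x)=\prod_i(1+\rho_{t,i}z_ix_i).\tag{1}$$

On input $(t,z)$ with $t<T$, the perfect classifier returns
$$\frac{p/2}{p/2+(1-p)P_t(a\mid z_{-i_t})},\qquad a=\pm1.$$
This is equivalent to returning $P_t(\cdot\mid z_{-i_t})$ (Varma et al., 2025, Lemma 3).

The GGM sampler starts from uniform noise and, for $t=T-1,\dots,0$, resamples position $i_t$ from this conditional law. Its total variation error is at most $L(1-p)^K$ (ibid., Theorem 1).

### 2.3 Parallel Samplers

In each *round*, a sampler submits a batch of classifier calls and receives the exact answers. It may use randomness and unlimited computation. Its *error* on a target is the total variation distance between its output law and that target.

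Our lower bounds give the sampler more information. For a function $W$ proportional to $P^*$, an *evaluation* at $(t,z)$ returns $\langle k_{t,z},W\rangle$. By (1), the evaluations at $(t,z)$ and $(t,z^{\oplus i_t})$ determine a classifier call. Thus $Q$ calls can be replaced by $N=2Q$ evaluations in the same number of rounds. We extend the sampler arbitrarily, within its budget, to answers that come from a non-positive $W$.

## 3 Hiding a Target from Perfect Classifiers

We first show that a few noisy evaluations cannot be combined to isolate one string. We then show that small Gaussian perturbations hide whatever cannot be isolated. Finally, we build a target that can be sampled only by isolating many strings in succession.

### 3.1 Sums of Few Product Functions

An *$(N,D)$-family* on $\{\pm1\}^n$ is a set of at most $N$ nonzero product functions $a_j(x)=\prod_i a_{ji}(x_i)$, with at most $D$ distinct factors at each position. We always take $D\ge2$. Positive definite forms $H_i$ on functions of one bit define a norm $\|\cdot\|_H$, where $H=\bigotimes_iH_i$.

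**Lemma 1.** *Suppose $(1-\tau)H_i\preceq H_i'\preceq(1+\tau)H_i$ for all $i$, where $\tau\le1/(4D)$. Every $f$ in the span of an $(N,D)$-family satisfies*
$$\|f\|_{H'}^2\le Ne^{6D\tau^2n}\left(\max_j\frac{\|a_j\|^2_{H'}}{\|a_j\|^2_H}\right)\|f\|_H^2.$$

The proof is in Appendix A. The bound does not involve the coefficients of $f$, so it allows arbitrary cancellation. Its loss is quadratic in $\tau$, so a large change of norm can be made cheaply in many small steps.

Call a factor *balanced* if it is positive and its smaller value is at least $p/3$ times its larger value. In (1), the factor at every visited position is balanced. Put $\gamma=p^2/18$ and $\kappa=\gamma^2/400$.

**Lemma 2.** *Let $f$ lie in the span of an $(N,D)$-family on $\{\pm1\}^n$ with balanced factors. If $D\log N\le\kappa n$, then $f(u)^2\le e^{-\kappa n}\|f\|^2$ for every $u$.*

The proof is in Appendix B. Summing over coordinates gives the same inequality when the coefficients of $f$ are vectors in a Euclidean space.

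### 3.2 Gaussian Perturbations

Let $W_0$ and $\Delta$ be fixed functions, and let $G$ be a centered Gaussian random function. Call a set of functions *$\epsilon$-safe* if every $f$ in its span satisfies
$$\langle f,\Delta\rangle^2\le\epsilon^2\operatorname{Var}\langle f,G\rangle.$$

**Lemma 3.** *A deterministic procedure adaptively chooses a bounded number of functions $f_k$ and receives $\langle f_k,W\rangle$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of its transcript for $W=W_0+G$ and $W=W_0+G+\Delta$. Let $E$ be a set of transcripts whose query sets are $\epsilon$-safe, where $0<\epsilon\le1$. Then*
$$\mathbb P_1(E)\le e\,\mathbb P_0(E)+e^{-1/(8\epsilon^2)},\qquad|\mathbb P_1(E)-\mathbb P_0(E)|\le\epsilon.$$

The proof is in Appendix C.

### 3.3 The Hard Target

Let $L=n+\ell$ with $\ell=mb$. Write a string as $(h,y)$. The *header* $h$ occupies the last $n$ positions. The *body* $y=(y_1,\dots,y_m)$ consists of $m$ blocks, and block $j$ occupies positions $(m-j)b,\dots,(m-j+1)b-1$. Thus the final reverse sweep produces $h,y_1,\dots,y_m$ in that order.

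For every header $h$, block $j$ and $v\in\{\pm1\}^b$, draw $\xi(h,j,v)\sim\mathrm{Bernoulli}(\alpha)$ and a standard Gaussian $g(h,j,v)$. For every string $(h,y)$, draw a standard Gaussian $g(h,y)$. All these variables are independent. Define
$$w_{h,j}(v)=\xi(h,j,v)\bigl(1+\sigma g(h,j,v)\bigr),$$
$$W(h,y)=1+\sigma g(h,y)+\Gamma\prod_{j=1}^mw_{h,j}(y_j).\tag{2}$$

The *depth* of $(h,y)$ is the largest $d\le m$ such that $\xi(h,j,y_j)=1$ for all $j\le d$. For large $\Gamma$, almost all the mass has depth $m$.

We will show that each round gains at most one unit of depth. The perturbations inside a block protect it against evaluations that have visited it once. For this, $b=O(\log Q)$ is enough. The long header protects all the blocks together against evaluations from later sweeps, so $b$ need not grow with $K$.

## 4 Results

Table 1 summarizes the results. The constants depend on $p$ and on the degree of the polynomial call budget.

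**Table 1:** Worst-case cost of error $1/4$ with binary tokens, fixed $p$, perfect classifiers and a sufficiently large polynomial number of calls.

| Sweeps $K$ | Rounds | Reference |
|---|---|---|
| $K\le c\log L$ | No number suffices | Theorem 3 |
| $C\log L\le K\le cL/\log L$ | $\Theta(L/\log L)$ | Theorems 1 and 2 |
| $K\ge L$ | $O(\sqrt{L\log L})$, using exact arithmetic | Theorem 4 |

### 4.1 Number of Rounds

**Theorem 1.** *For every $p\in(0,1)$ there is $c>0$ with the following property. Let $Q\ge L$ and $K\le cL/\log Q$. Every sampler that makes at most $Q$ calls in at most $cL/\log Q$ rounds has error at least $1-1/Q$ on some target.*

The proof is in Appendix D. By truncation and Markov's inequality, a sampler with error at most $1/4$ on all targets also needs $\Omega(L/\log Q)$ rounds in expectation.

**Remark 1.** Theorem 1 still holds, with a smaller $c$, if each call returns the single-site conditionals of $P_t$ at all $L$ positions. Such a call costs only $L+1$ evaluations.

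It also holds for any finite alphabet and any fixed replacement law $\Pi$ with no atom above $2/3$. Split the alphabet into two classes with masses $\pi_{\pm1}\in[1/3,2/3]$. Lift a binary target by drawing each token independently from $\Pi$ conditioned on its class. The forward process preserves this form, so calls reduce to binary evaluations with factors $\rho_{t,i}\mathbf 1_{x_i=z_i}+(1-\rho_{t,i})\pi_{z_i}$. These factors have the only three properties used in Appendix D: an unvisited factor is a multiple of $\delta_{z_i}$, a visited factor is balanced, and there are two factors for each number of visits.

The matching sampler combines two familiar ideas. It skips steps that need no network call (compare Zheng et al., 2024), and it prefetches the others (Brockwell, 2006).

**Theorem 2.** *For every $K$ and every integer $r\ge1$, there is a sampler with error at most $L(1-p)^K+e^{-L/3}$ on every target. It uses at most $\lceil2L/(pr)\rceil$ rounds, each with fewer than $2^r$ calls.*

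*Proof.* Let $\rho=(1-p)^{\lfloor t/L\rfloor}$. With probability $1-\rho$, position $i_t$ was replaced before step $t$. This event and the replacement bit are independent of $X_{t,-i_t}$. Hence $P_t(a\mid z_{-i_t})\ge(1-\rho)/2$.

Reverse step $t$ can therefore be implemented as follows. With probability $1-\rho$, write a uniform bit. Otherwise call the step *active*, and draw $a$ with probability $\bigl(P_t(a\mid z_{-i_t})-(1-\rho)/2\bigr)/\rho$.

Choose the active steps and all the uniform bits in advance. The number of active steps is a sum of independent Bernoulli variables with total mean at most $L/p$. It exceeds $2L/p$ with probability at most $e^{-L/3}$, in which case we output any string.

The next $r$ active steps have at most $2^r-1$ possible inputs in total. Query all of them in one round, and then perform those steps. ∎

Taking $r=1$ already reduces the number of sequential calls from $O(L\log L)$ to $O(L)$. Taking $r=\lfloor\frac13\log_2Q\rfloor$ gives the following.

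**Corollary 1.** *Fix $p$, and let $c$ be as in Theorem 1. Suppose $Q\ge L^2$ and*
$$\frac{\log(8L)}{\log(1/(1-p))}\le K\le\frac{cL}{\log Q}.$$
*The least number of rounds in which $Q$ calls achieve error $1/4$ on every target is $\Theta(L/\log Q)$.*

### 4.2 Few Sweeps

Theorem 2 rarely calls the classifiers of the later sweeps. Nevertheless, no sampler can do without them.

**Theorem 3.** *There is an absolute constant $c'>0$ with the following property. Let $Q\ge L$ and $K\log Q\le c'(1-p)^{6K}L$. Every sampler that makes at most $Q$ calls, in any number of rounds, has error at least $1-1/Q$ on some target.*

The proof is in Appendix E. For fixed $p$ and $K\le\log L/(7\log(1/(1-p)))$, the theorem requires $\exp(L^{\Omega(1)})$ calls. Thus the order $L\log L$ of the number of trained time steps is necessary for every sampler with polynomially many calls.

### 4.3 Many Sweeps

**Theorem 4.** *If $K\ge L$, there is a sampler using exact real arithmetic that has error at most $1/L$ on every target. It uses $O(\sqrt{L\log L})$ rounds in expectation, each with $L^{O(1)}$ calls.*

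The proof is in Appendix F. After $O(\log L)$ sweeps, $P_t$ is already close to uniform. The remaining sweeps serve as interpolation points, from which the sampler recovers the noisy target at every noise level. For large polynomial $Q$, the range of $K$ in Theorem 1 is therefore optimal up to a factor $O(\log L)$.

## 5 Discussion and Limitations

At a fixed noise rate and with the usual $O(\log L)$ sweeps, GGM is nearly as sequential in the worst case as a fixed-order autoregressive model. Better classifiers, more outputs per call and a different sampler cannot remove this cost. It comes from the forward process.

Our hard targets are random objects with exponentially many parameters. The constants are small, with $c$ of order $p^8$, so the bounds make no numerical prediction for trained models at $L=1024$. Theorem 4 relies on extremely accurate classifier values and is not a practical algorithm. We leave open the sharp dependence on $p$, the threshold constant for the number of sweeps, and the range $L/\log L\ll K<L$.

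## A Proof of Lemma 1

Change basis at each position so that $H_i=I$, and rescale the factors to unit vectors. For each distinct factor $\theta$ at position $i$, define
$$E_{i,\theta}=\frac{I-\theta\theta^\top}{D},\qquad E_{i,\varnothing}=I-\sum_\theta E_{i,\theta}.$$
These matrices are positive semidefinite. For a sequence of labels $\omega=(\omega_i)$, let $E_\omega=\bigotimes_iE_{i,\omega_i}$. Then $\sum_\omega E_\omega=I$.

Say that $j$ *survives* $\omega$ if $\omega_i\ne a_{ji}$ for every $i$. If $j$ does not survive, then $E_\omega a_j=0$. Let $M$ be the sum of $E_\omega$ over all $\omega$ that some $j$ survives. It follows that
$$Mf=f,\qquad0\preceq M\preceq\sum_jA_j,\qquad A_j=\bigotimes_i(I-E_{i,a_{ji}}).$$

Fix $i$ and $j$, and use an orthonormal basis that begins with $a_{ji}$. In this basis,
$$(I-E_{i,a_{ji}})^{-1}\succeq\operatorname{diag}(1,\,1+1/D).$$
Every entry of $H_i'-I$ has absolute value at most $\tau$. Let $h=\|a_{ji}\|_{H_i'}^2$ be the first diagonal entry of $H_i'$. Since $2\tau|xy|\le4D\tau^2x^2+y^2/(4D)$,
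$$H_i'\preceq\operatorname{diag}\Bigl(h+4D\tau^2,\ 1+\frac1{2D}\Bigr)\preceq he^{6D\tau^2}\operatorname{diag}\Bigl(1,\ 1+\frac1D\Bigr).$$
The second inequality uses $h\ge1-1/(4D)$, which gives both $4/h\le6$ and $h(1+1/D)\ge1+1/(2D)$.

Let $\lambda=e^{6D\tau^2n}\max_j\|a_j\|_{H'}^2$. Taking tensor products gives $H'\preceq\lambda A_j^{-1}$, that is, $A_j\preceq\lambda H'^{-1}$. Hence $M\preceq N\lambda H'^{-1}$. By Cauchy–Schwarz for the form $M$,
$$\|f\|_{H'}^4=\langle H'f,Mf\rangle^2\le\langle H'f,MH'f\rangle\langle f,Mf\rangle\le N\lambda\|f\|_{H'}^2\|f\|_H^2.\qquad∎$$

## B Proof of Lemma 2

For $s\in[0,1]$, define quadratic forms on functions $w$ of one bit by
$$H_{s,i}(w)=(1+\gamma s)\,w(u_i)^2+(1-s/2)\,w(-u_i)^2.$$
If $w$ is balanced, this is nonincreasing in $s$, because $w(-u_i)^2/2\ge\gamma w(u_i)^2$.

Divide $[0,1]$ into $J=\lceil48D/\gamma\rceil\le49D/\gamma$ equal steps. Lemma 1 applies to each step with $\tau=1/J$, and the maximum in its bound is at most $1$. Therefore
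$$e^{\gamma n/2}f(u)^2\le(1+\gamma)^nf(u)^2\le\|f\|_{H_1}^2\le N^Je^{6Dn/J}\|f\|^2.$$
We have $6Dn/J\le\gamma n/8$ and $J\log N\le49\kappa n/\gamma\le\gamma n/8$. Thus $f(u)^2\le e^{-\gamma n/4}\|f\|^2\le e^{-\kappa n}\|f\|^2$. ∎

## C Proof of Lemma 3

Halt the procedure just before its query set would become unsafe. This changes neither probability of $E$.

Orthogonalize the queries as they arrive, using the form $\operatorname{Cov}(\langle f,G\rangle,\langle f',G\rangle)$. By safety, a residual of variance zero is orthogonal to $\Delta$. Its answer is then the same known number under both laws, so we discard it. Normalize the other residuals to $u_1,u_2,\dots$. The transcript is equivalent to the sequence $Y_k=\langle u_k,W-W_0\rangle$.

Given the past, $Y_k$ has law $\mathcal N(0,1)$ under $\mathbb P_0$ and $\mathcal N(\mu_k,1)$ under $\mathbb P_1$, where $\mu_k=\langle u_k,\Delta\rangle$ is determined by the past. Safety applied to $\sum_k\mu_ku_k$ gives $\sum_k\mu_k^2\le\epsilon^2$. The log-likelihood ratio is
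$$\sum_k\mu_k(Y_k-\mu_k)+\frac12\sum_k\mu_k^2.$$

Under $\mathbb P_1$, the first sum is centered and sub-Gaussian with variance proxy $\epsilon^2$. So the likelihood ratio exceeds $e$ with probability at most $e^{-1/(8\epsilon^2)}$, which proves the first claim. The KL divergence is at most $\epsilon^2/2$, and Pinsker's inequality proves the second. ∎

## D Proof of Theorem 1

Let $c=\kappa^2/4000$ and $N=2Q$. Use construction (2) with
$$b=\Bigl\lceil\frac{20\log N}{\kappa}\Bigr\rceil,\quad m=\Bigl\lfloor\frac{\kappa L}{40b}\Bigr\rfloor,\quad\alpha=N^{-3},\quad\sigma=N^{-1},\quad\Gamma=8^\ell.$$
Then $n\ge L/2$ and $\Gamma^3\le e^{\kappa L/4}$. The hypothesis $K\log Q\le cL$ forces $N\ge L>10^6$ and gives
$$m>\frac{cL}{\log Q},\qquad2K\log N\le\kappa n,\qquad2\Gamma^3e^{-\kappa n}\le N^{-16}.\tag{3}$$

Consider a sampler that makes at most $N$ evaluations in $R<m$ rounds. We say that an evaluation at $(t,z)$ *submits* the string $z$. We regard the output as a string submitted in round $R+1$.

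### D.1 A Good Event

Let $\mathcal F$ be the set of linear combinations of at most $N$ functions of the form
$$v\mapsto\prod_{i=1}^b\bigl(1+(1-p)z_iv_i\bigr),\qquad z\in\{\pm1\}^b.\tag{4}$$
Lemma 2 with $D=2$ gives
$$|F(v)|\le N^{-10}\|F\|\qquad\text{for all }F\in\mathcal F\text{ and all }v.\tag{5}$$

Let $\mathcal G$ be the event that every Gaussian satisfies $|\sigma g|\le1/2$ and that, for all $h,j,v$,
$$\sum_{v'\ne v}\xi(h,j,v')F(v')^2\ge\frac\alpha4\|F\|^2\qquad\text{for all }F\in\mathcal F.\tag{6}$$

We use the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite $d\times d$ matrices have norm at most $B$ and their sum has mean $\alpha I$, then the least eigenvalue of the sum is below $\alpha/2$ with probability at most $de^{-\alpha/(8B)}$.

The set $\mathcal F$ is a union of at most $2^{bN}$ subspaces, each of dimension at most $N$. On each subspace, apply the bound to the forms $F\mapsto\xi(h,j,v)F(v)^2$, indexed by $v$. By (5), we may take $B=N^{-20}$, and deleting one term costs at most $N^{-20}\|F\|^2\le\alpha\|F\|^2/4$. A union bound gives
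$$\mathbb P(\mathcal G^c)\le2(L+1)2^Le^{-N^2/8}+L2^L2^{bN}Ne^{-N^{17}/8}\le\frac12.$$

On $\mathcal G$, the function $W$ is positive. By (6), every header has a string of depth $m$, and its weight is at least $\Gamma2^{-m}\ge4^\ell$. The strings of smaller depth with that header have total weight at most $2^{\ell+1}$. Hence the target $P^*\propto W$ satisfies
$$P^*(\text{depth}<m)\le2^{1-\ell}\le N^{-2}.\tag{7}$$

### D.2 Changing One Bernoulli Variable

Fix a triple $\zeta=(h,r,v)$ with $r\le R+1$. Let $E_\zeta$ be the event that both of the following hold:

1. Every string submitted before round $r$ has depth less than $r-1$.
2. Some string submitted in round $r$ has header $h$ and has $v$ as its block $r$.

Condition on the sampler's random seed and on all variables of the construction except $\xi(\zeta)$, the Gaussians $g(h,r,v')$ with $v'\ne v$, and the Gaussians indexed by whole strings. Condition 1 involves only the Bernoulli variables of blocks before $r$. So $E_\zeta$ is now a set of transcripts of the first $r-1$ rounds, and this set does not depend on $\xi(\zeta)$.

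Let $\mathcal G_\zeta\supseteq\mathcal G$ be the event that the conditioned Gaussians satisfy $|\sigma g|\le1/2$ and that (6) holds for $(h,r,v)$. This event is determined by the conditioning. Assume that it holds.

Define functions of the body, and a linear map on such functions, by
$$\psi_{v'}(y)=\mathbf 1_{y_r=v'}\prod_{j\ne r}w_{h,j}(y_j),\qquad(\Psi\varphi)(v')=\langle\varphi,\psi_{v'}\rangle.$$
Then $\|\Psi\|^2\le\sum_{v'}\|\psi_{v'}\|^2\le2^\ell4^m\le\Gamma$.

We can write $W=W_0+G+\xi(\zeta)\Delta$, where $W_0$ is fixed and
$$\Delta=\Gamma\bigl(1+\sigma g(\zeta)\bigr)\,\delta_h\otimes\psi_v,$$
$$G=\sigma\sum_xg(x)\delta_x+\sigma\Gamma\sum_{v'\ne v}\xi(h,r,v')g(h,r,v')\,\delta_h\otimes\psi_{v'}.$$

**Claim.** *Any set of at most $N$ functions $k_{t,z}$, whose strings $z$ all have depth less than $r-1$, is $(1/N)$-safe.*

*Proof.* Each $k_{t,z}$ is a header factor times a body factor. Sort these functions into three types:

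- Type A has $t\ge L$. Every position has been visited.
- Type B has $\ell\le t<L$. Every body position has been visited exactly once.
- Type C has $t<\ell$. The header is unvisited, so the function vanishes away from the header of $z$.

Let $f=f_A+f_B+f_C$ lie in the span. Let $U$ be the span of the body factors of type B, and let $P^\perp$ be the orthogonal projection onto $U^\perp$.

*Later sweeps contribute little.* Put $q(h')=P^\perp f_A(h',\cdot)$. This is a combination, with vector coefficients, of an $(N,2K)$-family with balanced factors. By (3) and Lemma 2,
$$\|q(h')\|^2\le e^{-\kappa n}\sum_{h''}\|q(h'')\|^2\qquad\text{for every }h'.$$
The strings $z$ have at most $N$ distinct headers. Since $Ne^{-\kappa n}\le1/2$, these headers contribute at most half of the sum. At every other header $h'$, we have $f_C(h',\cdot)=0$ and $f_B(h',\cdot)\in U$, so $q(h')=P^\perp f(h',\cdot)$. The whole sum is therefore at most $2\|f\|^2$. With $F'=\Psi q(h)$, inequality (3) gives
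$$\Gamma\|F'\|\le(2\Gamma^3e^{-\kappa n})^{1/2}\|f\|\le N^{-8}\|f\|.\tag{8}$$

*The remainder lies in $\mathcal F$.* The function $\varphi=f(h,\cdot)-q(h)$ is a combination of body factors of type B and body factors of type C whose strings have header $h$. Write such a body factor as a product over blocks, $\beta=\bigotimes_j\beta_j$. Then
$$\Psi\beta=\beta_r\prod_{j\ne r}\langle\beta_j,w_{h,j}\rangle.$$
If all of block $r$ has been visited, then $\beta_r$ has the form (4). Otherwise $\beta$ has type C and blocks $1,\dots,r-1$ are unvisited. For each of these blocks, $\langle\beta_j,w_{h,j}\rangle$ is a multiple of the value of $w_{h,j}$ at block $j$ of $z$. One of these values is zero, because $z$ has header $h$ and depth less than $r-1$. In that case $\Psi\beta=0$. It follows that $F=\Psi\varphi$ belongs to $\mathcal F$.

*Comparison with the variance.* Write $\|F\|_\xi^2=\sum_{v'\ne v}\xi(h,r,v')F(v')^2$. Then $\operatorname{Var}\langle f,G\rangle=\sigma^2S^2$, where
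$$S^2=\|f\|^2+\Gamma^2\|F+F'\|_\xi^2.$$
By (8), $\Gamma\|F'\|\le N^{-8}S$, and so $\Gamma\|F\|_\xi\le2S$. By (5) and (6),
$$\Gamma|F(v)|\le2N^{-10}\alpha^{-1/2}\,\Gamma\|F\|_\xi\le4N^{-8}S.$$
Therefore
$$|\langle f,\Delta\rangle|\le\tfrac32\Gamma\,|F(v)+F'(v)|\le8N^{-8}S\le\sigma S/N.\qquad∎$$

Apply Lemma 3 with $\epsilon=1/N$. Its two laws correspond to $\xi(\zeta)=0$ and $\xi(\zeta)=1$. Using $e/(1-\alpha)\le3$ and averaging over the conditioning, we obtain
$$\mathbb P\bigl(\mathcal G_\zeta\cap E_\zeta\cap\{\xi(\zeta)=1\}\bigr)\le3\alpha\,\mathbb P(E_\zeta)+e^{-N^2/8}.\tag{9}$$

### D.3 Conclusion

Suppose the output has depth $m\ge R+1$. Then there is a first round $r$ in which a string of depth at least $r$ is submitted. All earlier strings have depth at most $r-2$. So $E_\zeta$ holds and $\xi(\zeta)=1$ for some triple $\zeta$.

Each submitted string accounts for at most one event $E_\zeta$, so $\sum_\zeta\mathbb P(E_\zeta)\le N+1$. There are at most $L2^L$ triples. Summing (9) gives
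$$\mathbb P(\mathcal G\text{ holds and the output has depth }m)\le3\alpha(N+1)+L2^Le^{-N^2/8}\le4N^{-2}.$$

Since $\mathbb P(\mathcal G)\ge1/2$, there is an instance in $\mathcal G$ on which the output has depth $m$ with probability at most $8N^{-2}$. By (7), the error on this instance is at least $1-9N^{-2}\ge1-1/Q$. ∎

## E Proof of Theorem 3

Put $c'=10^{-11}$, $N=2Q$, $\rho=(1-p)^K$, $\eta=\rho^2/1000$, $D=2K+2$ and $J=\lceil6D/\eta^2\rceil$. The hypothesis gives $D\log N\le\eta^3L/7$. Hence
$$J\log N\le\eta L,\qquad\eta^2L\ge1000\log N.$$

Draw a uniform $s\in\{\pm1\}^L$ and independent standard Gaussians $g_S$, one for each set $S$ of positions. Let $W=1+G+\Delta$, where
$$G(x)=\frac{(1+\eta)^{-L/2}}N\sum_S\eta^{|S|/2}g_S\prod_{i\in S}x_i,\qquad\Delta(x)=N^2\prod_i\Bigl(1+\frac{s_ix_i}2\Bigr).$$
Each $G(x)$ has variance $N^{-2}$. So $\max_x|G(x)|\le1/2$ with probability at least $1/2$.

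For $w(x)=w_0+w_1x$ and $u\in[0,1/2]$, define
$$H_{u,i}(w)=(w_0+us_iw_1)^2+\eta w_1^2.$$
For every function $f$,
$$\langle f,\Delta\rangle^2\le4^LN^4\|f\|_{H_{1/2}}^2,\qquad\operatorname{Var}\langle f,G\rangle\ge4^LN^{-2}e^{-\eta L}\|f\|_{H_0}^2.\tag{10}$$

Fix at most $N$ evaluations independently of $s$. Their functions form an $(N,D)$-family with factors $1+rx$, where $\rho\le|r|\le1$. Divide $[0,1/2]$ into $J$ equal steps. Since $|\partial_u\log H_{u,i}(w)|\le\eta^{-1/2}$ for all $w\ne0$, Lemma 1 applies to each step with $\tau=1/(J\sqrt\eta)\le1/(4D)$.

For a factor $w=1+rx$,
$$\partial_u\log H_{u,i}(w)=2s_ir\,\chi(1+us_ir),\qquad\chi(y)=\frac y{y^2+\eta r^2}.$$
This derivative has absolute value at most $4$. Since $\chi'\le-1/11$ on $[1/2,3/2]$, its mean over $s_i$ is at most $-u\rho^2/6$.

By Hoeffding's inequality, the increment of $\log\|k_{t,z}\|_{H_u}^2$ over one step exceeds its mean by $\rho^2L/(96J)$ with probability at most $e^{-13\eta^2L}$. With probability at least $1-N^{-2}$, this happens for no evaluation and no step. On that event, the product over the steps of the maxima in Lemma 1 is at most
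$$\exp(-\rho^2L/48+\rho^2L/96)\le e^{-10\eta L}.$$
The other factors in Lemma 1 multiply to $N^Je^{6DL/(J\eta)}\le e^{2\eta L}$. By (10), the evaluations are $N^{-2}$-safe, because $N^6e^{-7\eta L}\le N^{-4}$.

Now run the sampler on $1+G$. Its evaluations and its output $x$ are independent of $s$. With probability at least $1-2N^{-2}$, the evaluations are safe and $\sum_is_ix_i\le L/4$. Apply Lemma 3 for each fixed $s$ and seed. The same event then has probability at least $1-3N^{-2}$ when the sampler runs on $W$.

Consequently, there is an instance with $\max_x|G(x)|\le1/2$ on which the output satisfies $\sum_is_ix_i>L/4$ with probability at most $6N^{-2}$. Under $P^*\propto W$, this event has probability at least $1-\frac32N^{-2}-e^{-L/32}\ge1-3N^{-2}$. The error is at least $1-9N^{-2}\ge1-1/Q$. ∎

## F Proof of Theorem 4

**Interpolation:** Let $Y_0\sim P^*$, and let each bit flip independently at rate $1$. The law of $Y_s$ is
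$$\mu_s(y)=2^{-L}\,\mathbb E_{x\sim P^*}\prod_i(1+\rho x_iy_i),\qquad\rho=e^{-2s}.$$
This is a polynomial in $\rho$ of degree at most $L$. It equals $P_{kL}(y)$ at $\rho=(1-p)^k$, and $2^{-L}$ at $\rho=0$. The GGM forward process gives
$$\frac{P_{t+1}(y)}{P_t(y)}=1-p+\frac p{2P_t(y_{i_t}\mid y_{-i_t})}.$$
So the calls $(t,y)$ for $t<L^2$ determine the polynomial at $L+1$ points, up to a common factor. Its value at zero fixes that factor. In one round, $L^2$ calls therefore reveal $\mu_s(y)$ for all $s$.

**The reverse chain:** Put $s_1=\frac12\log L$ and $s_0=L^{-2}$. Since $2^L\mu_{s_1}\le e$, rejection sampling draws from $\mu_{s_1}$ in $O(1)$ expected rounds. We simulate the time reversal of $Y$ exactly from $s_1$ down to $s_0$. The resulting error is at most $Ls_0=1/L$.

Let $\pi_{s,i}$ be the law of $Y_{0,i}$ given $Y_s$. By the Markov property, it is a martingale as $s$ decreases. With $c_s=\coth s$, the reverse chain at $y$ flips bit $i$ at rate
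$$r_i=\frac{\mu_s(y^{\oplus i})}{\mu_s(y)}=\sum_{a=\pm1}\pi_{s,i}(a)\,c_s^{-ay_i}.$$
This identity also determines $\pi_{s,i}$ from $r_i$.

**Phases:** At the start of a phase, freeze the current posteriors and call them $\pi_i^*$. The *draft* chain uses the rates $\tilde r_i=\sum_a\pi_i^*(a)c_s^{-ay_i}$. Let $\Lambda$ be the likelihood ratio of the true path law to the draft path law since the phase began. Put $\tau=\sqrt{(\log L)/L}$. End the phase when one of the following first occurs:

1. The integral of $c_s$ over the phase reaches $\tau$, or $s=s_0$.
2. The phase contains $L$ jumps.
3. $\Lambda\ge e^2$.

All rates lie in $[1/c_s,c_s]$, and $c_s\le2L^2$. So at the end of the phase, $\Lambda\le M:=4e^2L^4$.

A draft can be generated without calls until condition 1 or 2 occurs. One round of calls at its states and their neighbors then determines $\Lambda$ along it, and hence its stopping time. Generate $\lceil M\rceil$ drafts per round, accept each stopped draft with probability $\Lambda/M$, and keep the first accepted one. This samples the true phase exactly in $O(1)$ expected rounds, with $L^{O(1)}$ calls per round. By the strong Markov property, the concatenated phases follow the reverse chain.

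**Counting phases:** Since $\int_{s_0}^{s_1}c_s\,ds=O(\log L)$, there are $O(1+(\log L)/\tau)$ phases of the first kind. The chain makes at most $Ls_1$ jumps in expectation, so the expected number of the second kind is $O(\log L)$.

For the third kind, condition on the start of the phase. Let $B(x,y)=x\log(x/y)-x+y\ge0$, and note that $B(x,1)\ge x$ for $x\ge e^2$. The probability of ending with $\Lambda\ge e^2$ is therefore at most the KL divergence between the stopped path laws. By the Girsanov formula for jump processes, this divergence equals
$$\mathbb E\int_{\text{phase}}\sum_iB(r_i,\tilde r_i)\,ds.$$

The function $B$ is convex and homogeneous of degree one, so
$$B(r_i,\tilde r_i)\le c_s\,\mathrm{KL}(\pi_{s,i}\,\|\,\pi_i^*).$$
The KL divergence on the right is a bounded nonnegative submartingale. By optional stopping, the expected integral is at most
$$\tau\sum_i\mathbb E\,\mathrm{KL}(\pi_{\mathrm{end},i}\,\|\,\pi_i^*)=\tau\sum_i\mathbb E\bigl[\mathrm{Ent}(\pi_i^*)-\mathrm{Ent}(\pi_{\mathrm{end},i})\bigr],$$
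where $\mathrm{Ent}$ is Shannon entropy. Over all phases, these bounds telescope to at most $\tau L\log2$.

The expected number of phases, and hence of rounds, is $O((\log L)/\tau+\tau L)=O(\sqrt{L\log L})$. ∎
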